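# WEIGHTED ℓ₁-ℓ₁ MINIMIZATION WITH ORACLE WEIGHTS: THE CRITICAL WEIGHT RATIO IS THREE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how few measurements weighted ℓ₁-ℓ₁ minimization needs when its largest weight is at most $R$ times its smallest. The measurements are noiseless, the matrix may have any distribution, and the weights may depend on the signal. Each signal-reference pair with prescribed numbers of good and bad components must be reconstructed with probability 0.9. The bound of Mota et al. for i.i.d. Gaussian matrices stops growing with the dimension $n$ once $R$ is of order $\sqrt{\log n}$. We show that, over all matrices, the critical ratio is exactly 3. For $R<3$, no matrix and no reweighting rule avoids a term proportional to $\log n$. For $R\ge3$, a correlated Gaussian matrix with their oracle weights does. We find the exact leading constant of the logarithmic term as $R\uparrow3$. We also determine, up to logarithmic factors, its coefficient as $R\downarrow1$ and the gain from taking $R$ large.

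***Index Terms***— Compressed sensing, weighted ℓ₁-ℓ₁ minimization, prior information, lower bounds, polynomial method.

## 1. INTRODUCTION

A signal can be acquired with fewer measurements when a similar signal is already known. Let $x^\star\in\mathbb R^n$ be observed through $y=Ax^\star$, with $A\in\mathbb R^{m\times n}$, and let $\bar x$ be a reference. Mota, Weizman, Deligiannis, Eldar, and Rodrigues [1] reconstruct $x^\star$ by solving

$$\underset{x}{\text{minimize}}\ \ F(x):=\|d\circ x\|_1+\|w\circ(x-\bar x)\|_1\quad\text{subject to}\ \ Ax=y,\tag{1}$$

where $\circ$ is the entrywise product. Their algorithm repeatedly estimates the supports $I$ of $x^\star$ and $J$ of $x^\star-\bar x$, and sets each weight to one of two values, which we normalize to $1$ and $R>1$. Correct estimates give the *oracle weights*

$$d_i=\begin{cases}1,&i\in I\\R,&i\notin I,\end{cases}\qquad w_i=\begin{cases}1,&i\in J\\R,&i\notin J.\end{cases}\tag{2}$$

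Following [2], an index in $S:=I\cap J$ is *bad* if $x_i^\star$ and $x_i^\star-\bar x_i$ have the same sign, and *good* otherwise. Let $\bar h$ and $h$ count the bad and good indices, and let $k=\bar h+h$. Up to an absolute constant, [1, Cor. 2] says that the weights (2) succeed with

$$O\Big(k+\frac{\bar h\log(n/k)}{(R-1)^2}\Big)\tag{3}$$

i.i.d. Gaussian measurements. A ratio $R\simeq\sqrt{\log n}$ thus removes the dependence on $n$. *We ask how far (3) can be improved by choosing the best matrix and the best weights in $[1,R]$.*

### 1.1. Overview and contributions

We answer in two steps:

1) We prove lower bounds for every matrix. For $R<3$, they grow like $\bar h\log(n/k)$, even if the weights are chosen with full knowledge of $A$ and $x^\star$. They therefore cover every reweighting scheme whose final weights have ratio at most $R$, regardless of the number of iterations.

2) We construct a random matrix for which the weights (2) need $O(k)$ measurements whenever $R\ge3$. The same construction attains the leading constant of the lower bound as $R\uparrow3$.

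The lower bounds are worst-case over pairs with given $\bar h$ and $h$. The upper bounds, like (3), assume that $I$ and $J$ are correctly estimated. We do not show that an algorithm finds these sets.

### 1.2. Related Work

Measurement bounds for ℓ₁-ℓ₁ minimization [1, 2] rest on Gaussian widths [3, 4], which are essentially sharp for i.i.d. Gaussian matrices [5] but give no converse for other matrices. Weighted ℓ₁ minimization with several weight levels is analyzed in [6]. The standard lower bounds for arbitrary matrices assume either simultaneous recovery of all sparse vectors [7] or stable recovery [8]. We assume neither.

The result closest to our lower bounds is Alon's [9]: an $N\times N$ matrix with unit diagonal and off-diagonal magnitudes at most $\rho\in[N^{-1/2},1/2)$ has rank $\Omega(\log N/(\rho^2\log(1/\rho)))$. We extend his polynomial argument to products over $\bar h$ groups of coordinates, which gains a factor $\bar h$. To handle one-sided constraints we count sign patterns, a standard tool for rank bounds (see, e.g., [10]). Our lower bound for large $R$ adapts Holzmüller's distribution-free bound for minimum-norm interpolation [11].

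Our construction separates nearly equal columns by curvature. Barvinok, Lee, and Novik [12] used this idea to build centrally symmetric polytopes with arbitrarily many vertices, most $k$-subsets of which span faces, in dimension exponential in $k$.

## 2. THE CRITICAL WEIGHT RATIO

### 2.1. Step 1: Lower bounds on the number of measurements

Throughout, $\bar h\ge1$, $h\ge0$, $n\ge2k$, and $R>1$. Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $c,C$ are positive constants that depend only on their subscripts. A pair $(x^\star,\bar x)$ is *admissible* if it has $\bar h$ bad and $h$ good indices and, as in [1], some $i$ with $x_i^\star=\bar x_i=0$.

Let $M(R)$ be the least $m$ for which there is a random $m\times n$ matrix with the following property: for each admissible pair, with probability at least 0.9, $x^\star$ is the unique solution of (1) with the weights (2).

Define $M_*(R)$ in the same way, but require only that *some* $d,w\in[1,R]^n$, possibly depending on $A$, make $x^\star$ the unique solution.

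Near $x^\star$, the function $F$ is affine in the coordinates of $S$. Uniqueness therefore forces the columns indexed by $S$ to be independent, and

$$k\le M_*(R)\le M(R).\tag{4}$$

**Theorem 1.**

*(a) For every $\gamma\in(0,1)$ and $1<R<3$,*

$$M_*(R)\ge\frac{(2-\gamma)\,\bar h\log(n/k)}{\log\frac{2}{3-R}+C_\gamma}.$$

*(b) If $1<R\le6/5$ and $n/k\ge(2/(R-1))^{10}$, then*

$$M_*(R)\ge\frac{c\,\bar h\log(n/k)}{(R-1)^2\log\frac2{R-1}}.$$

*(c) For every $R>1$, we have $M(R)\ge k-1+\bar h/(20R^2)$.*

In the range of part (b), no choice of matrix and weights improves (3) by more than a factor $O(\log\frac2{R-1})$.

**Intuition.** At a bad index, $F$ has slope at least 2 in absolute value. At an index in exactly one of $I$ and $J$, the two terms of $F$ oppose each other, and moving in the cheaper direction costs at most $R-1$. The quotient

$$\rho:=(R-1)/2$$

is below 1 precisely when $R<3$. A matrix that does not know the cheaper directions must then single out the bad indices by a fixed margin, and this costs a logarithm.

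### 2.2. Step 2: Measurement scheme

With i.i.d. Gaussian columns $a_j$, no fixed $m$ and $R$ suffice for all $n$. Optimality requires a vector $u$ with $|\langle a_i,u\rangle|\ge1$ at a given bad index $i$ and $|\langle a_j,u\rangle|\le R$ for all $j$. This is impossible once the convex hull of the columns contains $2Ra_i$, which has probability tending to 1.

Algorithm 1 instead correlates the columns along a forest. Here $\beta_0$ is a sufficiently small absolute constant.

---

**Algorithm 1** Measurement matrix

**Parameters:** $0<\beta\le\beta_0$ and integers $D\ge14$, $L\ge1$. Set $\nu=\lceil(4\beta)^{-D}\rceil$ and $N_j=\lceil k\beta^{-13}\rceil\nu^j$. Require $N_L\ge n$.

1. Choose a set $\mathcal D$ of $\nu$ points in the unit ball of $\mathbb R^D$, at mutual distances at least $4\beta$.
2. Form the forest with leaves $\omega=(\omega_0,\dots,\omega_L)\in\{1,\dots,N_0\}\times\mathcal D^L$. The ancestor of $\omega$ at level $j$ is $\omega|j=(\omega_0,\dots,\omega_j)$.
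3. Set $z(\omega)=\sum_{j=1}^L\beta^j\omega_j$ and $\psi(\omega)=\big(\sqrt{1-\|z(\omega)\|^2},\,z(\omega)\big)$.
4. Let $\phi(\omega)$ have one block in $\mathbb R^{D+1}$ per node, equal to $\beta^{6j}\psi(\omega)$ at $\omega|j$ for $0\le j\le L$, and zero elsewhere.
5. Draw distinct leaves $\omega^1,\dots,\omega^n$ uniformly at random. Independently draw a standard Gaussian matrix $G$ with $m$ rows.

**Output:** The matrix $A$ with columns $G\phi(\omega^i)$.

---

The set $\mathcal D$ exists because a maximal $4\beta$-separated set has at least $(4\beta)^{-D}$ points, by comparison of volumes.

**Theorem 2.** *With suitable parameters, Algorithm 1 gives the following bounds.*

*(a) For every $\gamma\in(0,1)$ there is $\delta_\gamma>0$ such that, for $3-\delta_\gamma<R<3$,*

$$M(R)\le\frac{(2+\gamma)\,\bar h\log(n/k)}{\log\frac2{3-R}}+C_\gamma k.$$

*(b) For $R\ge3$, we have $M(R)\le Ck$.*

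*(c) For $R\ge5$,*

$$M(R)\le k+C\,\frac{\bar h\log(Rk/\bar h)}{R^2}+C\sqrt k.$$

**Corollary 3.** *For fixed $\bar h$, $h$, and $R$, each of $M(R)$ and $M_*(R)$ is bounded in $n$ if and only if $R\ge3$. For $2\le R<3$, both are within absolute constant factors of*

$$k+\Theta_R,\qquad\text{where}\quad\Theta_R:=\bar h\log(n/k)\Big/\log\frac2{3-R}.$$

*If $R\uparrow3$ and $\Theta_R/k\to\infty$, both equal $(2+o(1))\Theta_R$.*

*Proof.* The first claim follows from (4) and Theorems 1(a) and 2(b). For the second, take $\gamma=1/2$. The lower bound follows from (4) and Theorem 1(a), since $\log\frac2{3-R}\ge\log2$. The upper bound follows from Theorem 2(a) if $R>3-\delta_\gamma$, and from (3) otherwise. For the last claim, apply Theorems 1(a) and 2(a) with arbitrarily small fixed $\gamma$. ∎

**Comparison with the Gaussian bound.** Table 1 collects the regimes.

**Table 1.** Bounds on $M(R)$ under the hypotheses of the results above.

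| Ratio | Lower bound | Upper bound |
|---|---|---|
| $R\le6/5$, large $n/k$ | (3) divided by $\log\frac2{R-1}$ | (3), from [1] |
| $R\uparrow3$, $\Theta_R\gg k$ | $(2-o(1))\Theta_R$ | $(2+o(1))\Theta_R$ |
| $R\ge3$ | $k$ | $Ck$ |
| $R\ge5$ | $k-1+\bar h/(20R^2)$ | $k+C\bar h\log(Rk/\bar h)/R^2+C\sqrt k$ |

## 3. PROOFS

### 3.1. Proof of Theorem 1

If $x^\star$ solves (1), the row space of $A$ contains a vector $\lambda\in\frac12\partial F(x^\star)$, which we call a *certificate*.

Write $b=\bar h$. For parts (a) and (b), set

$$m=M_*(R),\qquad\mu=m/b\ge1,\qquad N=\lfloor(n-h-1)/b\rfloor\ge1.$$

Then $N\ge(n-h-1)/(2b)\ge n/(4k)$. Fix disjoint groups $X_1,\dots,X_b$ of $N$ coordinates each, with union $X$. A *transversal* $T=(i_1,\dots,i_b)$ selects one coordinate from each group. Finally, set

$$\ell=m\log_2(2eN)+1,\qquad a=1+\ell/b\le2+\mu\log_2(2eN).$$

The first lemma turns one-sided constraints on certificates into two-sided ones, with few exceptions.

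**Lemma 4.** *There are a subspace $V\subset\mathbb R^X$ of dimension at most $m$ and a family $\mathcal F$ of at least $N^b/4$ transversals with the following property. For each $T\in\mathcal F$, some $\lambda^T\in V$ satisfies $\lambda_i^T\ge1$ on $T$ and $\|\lambda^T\|_\infty\le R$, and the set*

$$E_T:=\{i\in X\setminus T:|\lambda_i^T|>\rho\}$$

*has at most $\ell$ elements.*

*Proof.* Fix $\xi\in(0,1)$. Draw $T$ and $s\in\{\pm1\}^X$ uniformly and independently. Define an admissible pair by

$$(x_i^\star,\bar x_i)=\begin{cases}(1,1-\xi)&\text{on }T,\\(0,\xi s_i)&\text{on }X\setminus T,\\(1,1+\xi)&\text{on }h\text{ fixed coordinates outside }X,\\(0,0)&\text{elsewhere.}\end{cases}$$

By averaging, some fixed $A$ succeeds with probability at least 0.9 over $(T,s)$. Let $V$ be its row space restricted to $X$. For any weights in $[1,R]$, a certificate satisfies

$$\|\lambda\|_\infty\le R,\qquad\lambda_i=\tfrac{d_i+w_i}2\ge1\ \text{ on }T,\qquad s_i\lambda_i\le\tfrac{d_i-w_i}2\le\rho\ \text{ on }X\setminus T.\tag{5}$$

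The *pattern* of $\lambda\in V$ records which of the $2bN$ linear forms $\pm\lambda_i$ exceed $\rho$. Any $m+1$ of these forms satisfy a nontrivial relation $\sum_jc_jL_j=0$ on $V$, and we may assume $\sum_jc_j\ge0$. It is then impossible that $L_j>\rho$ exactly when $c_j>0$, since this would give

$$0<\sum_jc_j(L_j-\rho)=-\rho\sum_jc_j\le0.$$

The patterns therefore have VC dimension at most $m$. By the Sauer–Shelah lemma [13] and $m\ge b$, their number is at most $\sum_{j\le m}\binom{2bN}{j}\le(2eN)^m$.

Fix $T$. Under (5), each $i\in X\setminus T$ with $|\lambda_i|>\rho$ determines $s_i$. A pattern with more than $\ell$ such indices is thus compatible with $s$ with probability at most $2^{-\ell}$. The probability that any such pattern is compatible is at most $1/2$. Hence, with probability at least 0.4, there is a certificate with at most $\ell$ exceptions. This supplies the required $\lambda^T$ for at least $0.4N^b$ transversals. ∎

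Since $\xi$ is arbitrary, the hard instances have a $k$-sparse signal and an arbitrarily small $\|x^\star-\bar x\|_1$.

**Lemma 5.** *Let $p$ be a polynomial of degree at most $q$ with no zero in $[1,\infty)$. For every $U\subset X$,*

$$\binom{m+bq}{m}\ge\sum_{T\in\mathcal F,\ T\subset U}\ \prod_{j=1}^b\frac{p(\lambda^T_{i_j})^2}{\sum_{i\in U\cap X_j}p(\lambda_i^T)^2}.\tag{6}$$

*Proof.* For $\lambda\in V$, define an array indexed by the transversals in $U$:

$$P_\lambda(i_1,\dots,i_b)=\prod_{j=1}^bp(\lambda_{i_j}).$$

The map $\lambda\mapsto P_\lambda$ is a polynomial of degree at most $bq$ in at most $m$ variables. Its values lie in the span of its coefficient arrays, which has dimension at most $\binom{m+bq}m$.

Let $\Pi$ be the orthogonal projection onto this span. By Cauchy–Schwarz,

$$\Pi_{TT}=\|\Pi e_T\|^2\ge P_{\lambda^T}(T)^2/\|P_{\lambda^T}\|^2.$$

The last expression is the product in (6). Sum over $T$, and use that the trace of $\Pi$ is the dimension of the span. ∎

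**Part (a).** Let $\epsilon=1-\rho=(3-R)/2$. Since $\mu\ge1$ and $N\ge n/(4k)$, it suffices to prove

$$\mu\big(\log(1/\epsilon)+C_\gamma\big)\ge(2-\gamma)\log N.\tag{7}$$

By enlarging $C_\gamma$, we may assume that $\mu\le\log N$ and that $N$ is sufficiently large in terms of $\gamma$. In particular, $a\le C\log^2N$.

Let $q=\lceil\log N/\sqrt\epsilon\rceil$, and let $p(u)$ be the Chebyshev polynomial of degree $q$ evaluated at $u/\rho$. Then $|p|\le1$ on $[-\rho,\rho]$. Because $\cosh\sqrt\epsilon\le e^{\epsilon/2}\le1/\rho$, we also have

$$p(u)\ge\cosh(q\sqrt\epsilon)\ge N/2\ge\sqrt N\qquad(u\ge1).$$

Put each coordinate of $X$ in $U$ independently with probability $1/a$. For $T\in\mathcal F$,

$$\mathbb P(T\subset U,\ E_T\cap U=\emptyset)\ge a^{-b}(1+b/\ell)^{-\ell}\ge(ea)^{-b}.$$

So, for some $U$, at least $\frac14(N/(ea))^b$ members of $\mathcal F$ have both properties. For these transversals, each factor in (6) is at least $1/2$. Consequently,

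$$\big(e(1+q/\mu)\big)^m\ge\binom{m+bq}m\ge\Big(\frac N{8ea}\Big)^b\ge N^{(1-\gamma/4)b}.$$

Set $r=(\log N)/\mu\ge1$, so that $1+q/\mu\le3r/\sqrt\epsilon$. Taking logarithms gives

$$(1-\gamma/4)r\le\tfrac12\log(1/\epsilon)+\log(3er)\le\tfrac12\log(1/\epsilon)+\gamma r/4+C_\gamma.$$

This implies (7). ∎

**Part (b).** Here $\rho\le1/10$, $N\ge\rho^{-9}$, and $\log N\ge\frac12\log(n/k)$. If $\mu\ge\sqrt N$, then $\mu\ge N^{1/4}N^{1/4}\ge\rho^{-2}(\log N)/4$, and we are done.

Otherwise $a\le N^{3/4}$, since $N\ge10^9$. Take $U=X$ and $p(u)=u^q$, where

$$q=\Big\lfloor\frac{\log N}{9\log(1/\rho)}\Big\rfloor\ge1.$$

Since $R\le6/5\le\rho^{-0.1}$, we have $(R/\rho)^{2q}\le N^{1/4}$, and hence $aR^{2q}\le N\rho^{2q}$.

Each numerator in (6) is at least 1. The $j$th denominator is at most $(1+|E_T\cap X_j|)R^{2q}+N\rho^{2q}$. By the arithmetic-geometric mean inequality, the product of the denominators is at most $(2N\rho^{2q})^b$. Therefore

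$$\big(e(1+\mu/q)\big)^{bq}\ge\binom{m+bq}{bq}\ge\tfrac14(2\rho^{2q})^{-b}\ge(8\rho^2)^{-bq}.$$

It follows that $\mu/q\ge1/(8e\rho^2)-1\ge1/(30\rho^2)$. Since $q\ge\log N/(18\log(1/\rho))$, the claim follows. ∎

**Part (c).** Now let $m=M(R)$. Draw a uniform $k$-set $S$, a uniform $b$-subset $B\subset S$, and uniform signs $\sigma\in\{\pm1\}^B$. Set $(x_i^\star,\bar x_i)$ equal to $(\sigma_i,\sigma_i/2)$ on $B$, to $(1,2)$ on $S\setminus B$, and to $(0,0)$ elsewhere.

With the weights (2), a certificate equals $\sigma$ on $B$, vanishes on $S\setminus B$, and satisfies

$$\|\lambda\|^2\le b+(n-k)R^2\le2(n-k+1)R^2.\tag{8}$$

Fix a matrix $A$ that succeeds with probability at least 0.9 over these pairs. Only its row space matters, so we may assume that it has at most $m$ rows and that they are orthonormal.

For $i\in S$, let $\delta_i$ be the squared distance from $a_i$ to the span of the columns in $S\setminus\{i\}$ if those columns are independent, and 0 otherwise. Since $\sum_ia_ia_i^\top$ is the identity, the squared distances from all columns to a fixed $(k-1)$-dimensional subspace sum to at most $m-k+1$. Choosing $i$ uniformly in $B$ and conditioning on $S\setminus\{i\}$ gives

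$$\mathbb E\sum_{i\in B}\delta_i\le b\Delta,\qquad\Delta:=\frac{m-k+1}{n-k+1}.$$

With probability at least $1/2$, the sum is at most $2b\Delta$. Fix such $S$ and $B$.

If $A_S$ is not injective, reconstruction fails for every $\sigma$. Otherwise, let $\Gamma$ be the $B\times B$ block of $(A_S^\top A_S)^{-1}$. Its diagonal entries are $1/\delta_i$, so $\operatorname{tr}\Gamma\ge b/(2\Delta)$ by Cauchy–Schwarz. By the formula for the minimum-norm solution of a linear system, every certificate has $\|\lambda\|^2\ge\sigma^\top\Gamma\sigma$.

This quadratic form has mean $\operatorname{tr}\Gamma$ and second moment at most $3(\operatorname{tr}\Gamma)^2$. By the Paley–Zygmund inequality, it exceeds $b/(10\Delta)$ with probability at least $16/75$. If $m-k+1\le b/(20R^2)$, this event rules out (8). The failure probability would then be at least $8/75>0.1$, a contradiction. ∎

### 3.2. Proof of Theorem 2

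Fix an admissible pair and the weights (2). Let $\sigma_i$ be the sign of $x_i^\star$ at bad indices and 0 at good indices. Checking each coordinate shows that

$$\mathcal C:=\{\lambda:\ \lambda_i=\sigma_i\text{ on }S,\ \ |\lambda_i|\le\rho\text{ off }S\}\subset\tfrac12\partial F(x^\star).$$

We use the following standard consequence of Gordon's inequality.

**Lemma 6.** *Let $\phi_1,\dots,\phi_n$ be linearly independent, and let $g$ be a standard Gaussian vector in their ambient space. Suppose that there are $t>0$ and a random vector $f$ such that $(\langle\phi_i,f\rangle)_i\in t\mathcal C$ always and $\mathbb E\|g-f\|^2\le W^2$. If $A$ has columns $G\phi_i$, where $G$ is standard Gaussian with $m\ge(W+4)^2$ rows, then $x^\star$ is the unique solution of (1) with probability at least 0.98.*

*Proof.* Let $\Omega$ be the closed set of unit vectors $\sum_iv_i\phi_i$ for which the directional derivative $F'(x^\star;v)$ is nonpositive. It suffices to show that $\ker G$ misses $\Omega$, which we may assume nonempty.

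Every $u\in\Omega$ has $\langle f,u\rangle\le0$, so $\mathbb E\max_{u\in\Omega}\langle g,u\rangle\le W$. Gordon's inequality [3, 4] gives

$$\mathbb E\min_{u\in\Omega}\|Gu\|\ge\frac m{\sqrt{m+1}}-\mathbb E\max_{u\in\Omega}\langle g,u\rangle\ge\sqrt m-1-W\ge3.$$

The minimum is 1-Lipschitz in $G$. By Gaussian concentration, it is positive with probability at least $1-e^{-9/2}>0.98$. ∎

For completeness, (3) is the case $\phi_i=e_i$. Take $t=\sqrt{2\log(n/k)}/\rho$ and let $f$ be the projection of $g$ onto $t\mathcal C$. Then $\mathbb E\|g-f\|^2\le3k+\bar ht^2$.

For Algorithm 1, write $\phi_i=\phi(\omega^i)$ and $\psi_i=\psi(\omega^i)$. The $\phi_i$ are independent because each has its own leaf block. We build $f$ by clipping $g$ and then correcting one block for each index of $S$.

**Curvature.** Each $\psi(\omega)$ is a unit vector, and $\|z(\omega)\|\le2\beta$. If $\omega$ and $\omega'$ first differ in position $j\ge1$, then

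$$\|z(\omega)-z(\omega')\|\ge\beta^j\Big(4\beta-\frac{2\beta}{1-\beta}\Big)\ge\beta^{j+1}.$$

Hence

$$0\le\langle\psi(\omega),\psi(\omega')\rangle\le1-\beta^{2j+2}/2.\tag{9}$$

**Private nodes.** For $i\in S$, let $v_i$ be the highest ancestor of $\omega^i$, possibly the leaf itself, whose subtree contains no $\omega^{i'}$ with $i'\in S\setminus\{i\}$. These subtrees are disjoint. Let $j_i$ be the level of $v_i$, and set $\chi_i=\beta^{-12j_i}\ge1$.

For small $\beta_0$ we have $\beta^{-13}\le\nu\le\beta^{-D}$. A union bound gives

$$\mathbb P(j_i\ge j)\le k/N_{j-1}\le\beta^{13j}\qquad(1\le j\le L),$$

so $\mathbb E(\chi_i-1)\le2\beta$. By Markov's inequality, with probability at least 0.96,

$$\sum_{i\text{ bad}}\chi_i\le(1+100\beta)\bar h,\qquad\sum_{i\text{ good}}\chi_i\le(1+100\beta)h.\tag{10}$$

Fix leaves satisfying (10). Lemma 6 will then give an overall success probability of at least $0.96\cdot0.98>0.9$.

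**Clipping.** For $0<\kappa\le k$, set $\tau_j^2=2\log(2^jN_j/\kappa)$. Write the block of $g$ at a node $v$ of level $j$ as $g_v=(g_v^0,g_v')\in\mathbb R\times\mathbb R^D$. Define $\tilde g_v$ by projecting $g_v^0$ onto $[-\tau_j,\tau_j]$ and $g_v'$ onto the centered ball of radius $\sqrt D+\tau_j$.

For any centered Gaussian $g$ with covariance at most the identity, both $\mathbb P(|g_v^0|>u)$ and $\mathbb P(\|g_v'\|>\sqrt D+u)$ are at most $e^{-u^2/2}$ for $u\ge0$. Integrating these tails and summing over nodes gives

$$\mathbb E\|g_v-\tilde g_v\|^2\le4e^{-\tau_j^2/2}=\frac{4\kappa}{2^jN_j},\qquad\mathbb E\|g-\tilde g\|^2\le8\kappa.\tag{11}$$

**Correction.** Let $\Lambda(\omega)=\sum_{j=0}^L\beta^{6j}\tilde g_{\omega|j}$ and $\Lambda_i=\Lambda(\omega^i)$. Given vectors $u_i\in\mathbb R^{D+1}$ for $i\in S$, obtain $f$ from $\tilde g$ by adding $\beta^{-6j_i}u_i$ to block $v_i$. Then

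$$\langle\phi(\omega),f\rangle=\begin{cases}\langle\psi(\omega),\Lambda(\omega)+u_i\rangle&\text{in the subtree of }v_i,\\\langle\psi(\omega),\Lambda(\omega)\rangle&\text{outside these subtrees,}\end{cases}\tag{12}$$

and

$$\|f-\tilde g\|^2=\sum_{i\in S}\chi_i\|u_i\|^2.\tag{13}$$

**Parts (a) and (b).** Take $\kappa=k$. Then $\tau_0^2\le28\log(1/\beta)$, and $\tau_j^2\le6jD\log(1/\beta)$ for $j\ge1$. A clipped block at level $j\ge1$ thus has norm at most $6\sqrt{jD\log(1/\beta)}$. For small $\beta_0$, this yields

$$\sum_{l=j}^L\beta^{6l}\|\tilde g_{\omega|l}\|\le\beta^{2j+3}\sqrt D\qquad(j\ge1).\tag{14}$$

Adding the root block, we obtain for all leaves $\omega,\omega'$

$$|\langle\psi(\omega'),\Lambda(\omega)\rangle|\le\tau_0+2\beta(\sqrt D+\tau_0)+\beta^5\sqrt D\le H:=2\tau_0+3\beta\sqrt D.$$

Choose $t=4H$ and

$$u_i=\begin{cases}t\sigma_i\psi_i-\Lambda_i,&i\text{ bad},\\-\langle\psi_i,\Lambda_i\rangle\psi_i,&i\text{ good}.\end{cases}$$

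By (12), $\langle\phi_i,f\rangle=t\sigma_i$ on $S$. Outside the subtrees of the bad indices, $|\langle\phi(\omega),f\rangle|\le2H=t/2$.

Now let $\omega\ne\omega^i$ lie in the subtree of a bad index $i$, and let $j\ge1$ be the first position where the two leaves differ. By (14) and $t\ge12\beta\sqrt D$,

$$\|\Lambda(\omega)-\Lambda_i\|\le2\beta^{2j+3}\sqrt D\le t\beta^{2j+2}/6.$$

Together with (9), this gives

$$|\langle\phi(\omega),f\rangle|\le t(1-\beta^{2j+2}/3)\le t(1-\beta^{2L+3}).$$

Thus $(\langle\phi_i,f\rangle)_i\in t\mathcal C$ whenever $\rho\ge1-\beta^{2L+3}$.

It remains to bound (13). The clipped blocks are independent. The law of each is invariant under coordinate sign changes, and clipping does not increase the magnitude of any coordinate. So $\Lambda_i$ is centered, with diagonal covariance whose entries are at most $1/(1-\beta^{12})$. Hence

$$\mathbb E\|u_i\|^2\le t^2+\frac{D+1}{1-\beta^{12}}\quad(i\text{ bad}),\qquad\mathbb E\|u_i\|^2\le2\quad(i\text{ good}).$$

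Since $t^2\le128\tau_0^2+288\beta^2D$, (10) and (13) give

$$\mathbb E\|f-\tilde g\|^2\le(1+C\beta)\bar hD+C_\beta k.$$

Combine this with (11) and Lemma 6, using $(u+v)^2\le(1+\beta)u^2+(1+1/\beta)v^2$. We conclude that

$$M(R)\le(1+C\beta)\bar hD+C_\beta k\quad\text{if }N_L\ge n\text{ and }\rho\ge1-\beta^{2L+3}.\tag{15}$$

For part (b), $\rho\ge1$. Take $\beta=\beta_0$, $D=14$, and $L$ large enough that $N_L\ge n$.

For part (a), let $\epsilon=1-\rho$ be small in terms of $\beta$, and take

$$L=\Big\lfloor\frac{\log(1/\epsilon)}{2\log(1/\beta)}-\frac32\Big\rfloor,\qquad D=14+\Big\lceil\frac{\log(n/k)}{L\log(1/(4\beta))}\Big\rceil.$$

Both conditions in (15) hold. As $\epsilon\to0$,

$$\frac{\log(1/\epsilon)}{L\log(1/(4\beta))}\longrightarrow\frac{2\log(1/\beta)}{\log(1/(4\beta))},$$

and this limit tends to 2 as $\beta\to0$. Choosing first $\beta$ and then $\delta_\gamma$ sufficiently small proves (a). ∎

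**Part (c).** Take $\beta=\beta_0$, $D=14$, $\kappa=\bar h/R^2$, and $L$ with $N_L\ge n$. Write $g=g^\parallel+g^\perp$, where $g^\parallel$ is the projection onto the $k$-dimensional span of $\{\phi_i:i\in S\}$.

This time, let $\tilde g$ be the clipping of $g^\perp$, to which (11) still applies. Since $\tau_j^2\le C(j+\log(2k/\kappa))$, every leaf satisfies

$$\|\Lambda(\omega)\|\le H':=C\sqrt{\log(2k/\kappa)}.$$

Choose

$$t=\frac{2H'}{\rho-1}\le\frac{10H'}R,\qquad u_i=\big(t\sigma_i-\langle\psi_i,\Lambda_i\rangle\big)\psi_i.$$

By (12), $\langle\phi_i,f\rangle=t\sigma_i$ on $S$, and all other values have magnitude at most $t+2H'=t\rho$. So $(\langle\phi_i,f\rangle)_i\in t\mathcal C$.

For $i\in S$ we have $\langle\phi_i,g^\perp\rangle=0$, and hence $\langle\psi_i,\Lambda_i\rangle=\langle\phi_i,\tilde g-g^\perp\rangle$. By (11) and $N_j\ge k$, the root mean square of this quantity is at most

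$$\sum_j\beta^{6j}\sqrt{4\kappa/k}\le4\sqrt{\kappa/k}.$$

Now (10), (11), and (13) give $\mathbb E\|g^\perp-f\|^2\le C(\kappa+\bar ht^2)$. The vector $g^\perp-f$ is independent of the centered vector $g^\parallel$, so

$$W^2:=\mathbb E\|g-f\|^2=k+\mathbb E\|g^\perp-f\|^2\le k+C\,\frac{\bar h\log(Rk/\bar h)}{R^2}.$$

In particular, $W\le C\sqrt k$. Lemma 6 gives $M(R)\le\lceil(W+4)^2\rceil\le W^2+C\sqrt k$. ∎

## 4. CONCLUSIONS

With oracle weights and the best random matrix, the worst-case sample complexity of weighted ℓ₁-ℓ₁ minimization is bounded independently of the dimension exactly when the weight ratio is at least 3. Below 3, no reweighting rule removes the logarithm. As $R\uparrow3$, the two-valued weights of [1] attain the optimal leading constant of that term among all weights with the same ratio.

Two logarithmic gaps remain. As $R\downarrow1$, the bounds differ by the factor $\log\frac2{R-1}$, the same loss as in Alon's rank bound. For large $R$, the bounds on $M(R)-k$ differ by a factor $\log(Rk/\bar h)$ and an additive $O(\sqrt k)$. The absolute constants in our construction are large, and we have not studied its behavior under noise.

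## 5. REFERENCES

[1] J. F. C. Mota, L. Weizman, N. Deligiannis, Y. C. Eldar, and M. R. D. Rodrigues, "Reference-based compressed sensing: A sample complexity approach," in *Proc. IEEE ICASSP*, 2016.

[2] J. F. C. Mota, N. Deligiannis, and M. R. D. Rodrigues, "Compressed sensing with prior information: Optimal strategies, geometry, and bounds," arXiv:1408.5250, 2014.

[3] Y. Gordon, "On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$," in *Geometric Aspects of Functional Analysis*, 1988, pp. 84–106.

[4] V. Chandrasekaran, B. Recht, P. Parrilo, and A. Willsky, "The convex geometry of linear inverse problems," *Found. Comput. Math.*, vol. 12, pp. 805–849, 2012.

[5] D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp, "Living on the edge: Phase transitions in convex programs with random data," *Inf. Inference*, vol. 3, pp. 224–294, 2014.

[6] D. Needell, R. Saab, and T. Woolf, "Weighted ℓ₁-minimization for sparse recovery under arbitrary prior information," arXiv:1606.01295, 2016.

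[7] S. Foucart, A. Pajor, H. Rauhut, and T. Ullrich, "The Gelfand widths of $\ell_p$-balls for $0<p\le1$," *J. Complexity*, vol. 26, pp. 629–640, 2010.

[8] K. Do Ba, P. Indyk, E. Price, and D. P. Woodruff, "Lower bounds for sparse recovery," in *Proc. ACM-SIAM SODA*, 2010.

[9] N. Alon, "Perturbed identity matrices have high rank: Proof and applications," *Combin. Probab. Comput.*, vol. 18, pp. 3–15, 2009.

[10] Y. Malykhin, "Widths and rigidity," arXiv:2205.03453, 2022.

[11] D. Holzmüller, "On the universality of the double descent peak in ridgeless regression," in *Proc. ICLR*, 2021, arXiv:2010.01851.

[12] A. Barvinok, S. J. Lee, and I. Novik, "Explicit constructions of centrally symmetric $k$-neighborly polytopes and large strictly antipodal sets," arXiv:1203.6867, 2012.

[13] N. Sauer, "On the density of families of sets," *J. Combin. Theory Ser. A*, vol. 13, pp. 145–147, 1972.
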